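# Randomized Adaptive Wavelet Methods for Operator Equations – Thresholding the Exact Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive wavelet methods reach the error $O(N^{-s})$ of best $N$-term approximation in the energy norm with $O(N)$ operations. This does not determine the significant coefficients of the solution, since the $N$-th largest of them is only $O(N^{-s-1/2})$. We construct a randomized scheme which resolves this finer scale. We assume that the preconditioned wavelet matrix is invertible and has the standard off-diagonal decay, and that $s$ is below the associated compressibility index. We also assume that matrix entries have unit cost and that the coefficients of the right hand side can be both listed by size and sampled. With $O(N)$ expected operations, the scheme returns an unbiased approximation in which each coefficient, and each normalized linear functional, has root mean square error $O(N^{-s-1/2})$. With a further logarithmic factor it reproduces, with high probability, the effect of thresholding the exact solution. The rate is optimal, and on this class of problems no deterministic algorithm attains it. The analysis rests on a lemma of Wiener type: the inverse of such a matrix remains bounded when its entries are replaced by their absolute values.

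**AMS subject classification:** 41A25, 65C05, 65F99, 65N12, 65T60, 65Y20.

**Key Words:** Operator equations, quasi-sparse matrices, thresholding, best $N$-term approximation, Wiener's lemma, Monte Carlo methods, complexity.

## 1 Introduction

### 1.1 Background

A well posed linear operator equation, written in a properly scaled wavelet basis, becomes an infinite system
$$Au=f \tag{1.1}$$
in which $A$ is an isomorphism of $\ell_2$. For symmetric elliptic problems, Cohen, Dahmen and DeVore [5] proved that accuracy $O(N^{-s})$ in $\ell_2$, that is, in the energy norm, can be reached in $O(N)$ arithmetic operations whenever best $N$-term approximation of $u$ has this rate and $s$ is below a compressibility index $s^*$. Symmetry was removed in [6] and coarsening in [15]. For recent developments on the finite element side, see [9, 14].

The ideal put forward in [5, §1.3] is an algorithm that behaves like thresholding of the exact solution. Optimality in the energy norm captures only part of this. Thresholding at the level $\eta\sim N^{-s-1/2}$ keeps $O(N)$ terms and makes an error of at most $\eta$ in *every* coefficient. It therefore also gives improved rates in weaker norms. The energy estimate allows an error $\eta\sqrt N$ in a single coefficient, because many small neglected terms may combine to pollute it.

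The usual remedy is duality. Goal oriented methods [8, 22] evaluate one functional, fixed in advance, with error $O(N^{-s-s'})$, where $s'$ is the approximation rate of the dual solution. This is very effective when $s'$ is large. However, $s'$ depends on the regularity of the dual problem, and under the hypotheses of [5] it can be arbitrarily small, even for a single coefficient.

### 1.2 Monte Carlo methods

A factor $\sqrt N$ suggests that the neglected terms should be sampled rather than discarded. Correcting a deterministic approximation by sampling its residual is an old idea [17]. Heinrich [18] studied the optimal randomized rates for smooth elliptic problems, with cost measured by the number of values of the data.

When all operations are counted, one must also apply $A^{-1}$ to a sample at bounded cost. The random walks of Ulam and von Neumann [12] do this for $A=I-R$, but they require that the matrix $|R|$ of absolute values have spectral radius less than one, see [20]. Good conditioning does not imply this. Weare and Webber [25] obtain rates beyond $N^{-1/2}$ by random sparsification, under contractivity assumptions of $\ell_1$ type. Andoni, Krauthgamer and Pogrow [1] compute single entries of the solution for diagonally dominant systems, and show that their guarantee fails for general well conditioned sparse systems. Montanaro and Shao [23] give further lower bounds for functions of general sparse matrices.

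We shall see that this obstruction is absent for wavelet matrices.

### 1.3 The objectives

We work under the hypotheses of §2. These are the locality of the basis, the decay estimate of [5], invertibility of $A$, and unit cost access to the entries of $A$ and $f$. The one substantial addition to the model of [5] is that the small coefficients of $f$ can be sampled. We assume no symmetry, maximum principle or dual regularity.

Suppose that the error of best $n$-term approximation of $u$ is at most $U(n+1)^{-s}$ for all $n\ge0$, where $0<s<s^*$. Put $\tau:=(s+1/2)^{-1}$. For $0<\eta\le U$, let $N\sim(U/\eta)^\tau$. This is the number of coefficients of size $\eta$ that such a sequence can have. We prove the following.

(a) With $O(N)$ expected operations, one can compute a random, finitely supported $\bar u$ with mean $u$ and covariance at most $\eta^2I$ (Theorem 5.3). Thus each normalized functional, which need not be known during the computation, has root mean square error $O(UN^{-s-1/2})$.

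(b) With $O(N(\log 2N)^{\tau/2})$ expected operations, one can compute $\tilde u$ such that, with any fixed probability less than one,
$$|\tilde u_\lambda-u_\lambda|\le\min\{|u_\lambda|,3\eta\}\quad\text{for all }\lambda\text{ simultaneously}$$
(Theorem 5.4). The right side is exactly the error of soft thresholding of the exact solution at the level $3\eta$.

(c) The count in (a) is optimal. The power of the logarithm in (b) cannot be lowered uniformly over all condition numbers. For each $\zeta\in(0,1/2)$, there is a uniformly well conditioned class on which deterministic algorithms with $N$ operations cannot improve on the order $N^{-s-\zeta}$, even for one coefficient (Theorem 6.1).

The algorithms do not use $s$ or $U$. The results concern asymptotic complexity: the constants in our operation counts grow at least exponentially with the condition number.

The main analytic step is Theorem 4.4. It provides a banded matrix $G$ for which $|I-AG|$ has norm at most $1/2$, and shows that $|A^{-1}|$ is bounded. On index sets of polynomial growth, off-diagonal decay passes to the inverse [19]. On the wavelet index set it does not (see [21] and Remark 6.2). We show instead that the powers of an iteration matrix obey good *mean square* bounds on blocks.

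The use of iterated commutators for this purpose goes back to Beals [2] and Jaffard [19], and their measurement in Schatten norms is familiar from [7]. The resulting estimate resembles Haagerup's inequality [16], although no group invariance is present here. We also use length squared sampling [13], coordinatewise medians as in [4], and the principle of removing noise by thresholding [11].

### 1.4 Organization of the paper

In §2 we state the assumptions. In §3 we prove the mean square estimate, and in §4 we use it to sample $A^{-1}$. The adaptive algorithms and the main results are in §5. The lower bounds are proved in §6.

## 2 The Setting

All sequences are real and indexed by a countable set $\nabla$. We write $e_\lambda$ for the unit vectors and $\|\cdot\|$ for both the $\ell_2(\nabla)$ norm and the spectral norm. For a matrix $T$ we put $|T|:=(|T_{\lambda\mu}|)$.

### 2.1 Assumptions on the basis and the operator

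**(H1)** *Each $\lambda\in\nabla$ has a level $|\lambda|\in\{0,1,\dots\}$ and a position $x_\lambda\in\mathbb R^D$. Any two positions have distance at most one. For some integer $d\ge1$,*
$$\#\{\lambda:\ |\lambda|=j,\ |x_\lambda-x|\le r\}\le c_0(1+2^jr)^d,\qquad x\in\mathbb R^D,\ r\ge0,\ j\ge0 .$$

**(H2)** *For some $\sigma>d/2$ and $\beta>d$, the entries of $A$ satisfy*
$$|a_{\lambda\mu}|\le c_A\,2^{-\sigma||\lambda|-|\mu||}\bigl(1+2^{\min(|\lambda|,|\mu|)}|x_\lambda-x_\mu|\bigr)^{-\beta}.$$

**(H3)** *$A$ is invertible on $\ell_2(\nabla)$ and $\|A^{-1}\|\le c_1^{-1}$.*

For the usual compactly supported wavelets on a bounded domain or manifold of dimension $d$, one takes $x_\lambda\in\operatorname{supp}\psi_\lambda$ and rescales the domain. Then (H1) is the standard counting property, and (H2) is the quasi-sparsity assumption (A3) of [5]. Condition (H3) follows from (A1) and (A2) there. As in [5], we put
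$$s^*:=\min\Bigl\{\frac\sigma d-\frac12,\ \frac\beta d-1\Bigr\},$$
and we abbreviate $\gamma:=ds^*$.

Constants implied by $\lesssim$, $\sim$ and $O(\cdot)$ depend only on $d,D,c_0,c_A,\sigma,\beta,c_1$, and on $s$ where it occurs. The first seven parameters are known to the algorithms. The constants in §§2–4 are explicit functions of them and can be fixed in advance.

### 2.2 Computational assumptions

We count as one operation an arithmetic operation, a comparison, the drawing of a uniform random number, or a manipulation of indices, including a table lookup.

**(N1)** *The norm $\|f\|$ is known. For $\epsilon>0$, let $f_\epsilon$ consist of the fewest largest entries of $f$ such that $\|f-f_\epsilon\|\le\epsilon$, with ties broken by a fixed ordering of $\nabla$. The nonzero entries of $f_\epsilon$ can be read one at a time at unit cost. If $f\neq f_\epsilon$, one can also draw at unit cost a pair $(\lambda,f_\lambda)$, $\lambda\notin\operatorname{supp}f_\epsilon$, with probability $f_\lambda^2/\|f-f_\epsilon\|^2$.*

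**(N2)** *Each entry of $A$ can be computed at unit cost. For $\mu\in\nabla$ and $0\le\ell\le j$, there is a list without repetitions that contains all $\lambda$ with $|\lambda|=j$ and $|x_\lambda-x_\mu|\le2^{-\ell}$. Its length is known and is at most $c_0(1+2^{j-\ell})^d$. Any item of the list can be accessed at unit cost.*

The second part of (N2) says that one can address the wavelets of a given level near a given point. We assume $f\ne0$ throughout.

### 2.3 Types and bandwidth

For $\lambda,\mu\in\nabla$, let $\ell(\lambda,\mu)\geq 0$ be the largest integer $\ell\le\min(|\lambda|,|\mu|)$ with $|x_\lambda-x_\mu|\le2^{-\ell}$. The *type* of the pair $(\lambda,\mu)$ is
$$(p,q):=\bigl(|\lambda|-\ell(\lambda,\mu),\ |\mu|-\ell(\lambda,\mu)\bigr).$$
By maximality,
$$|x_\lambda-x_\mu|>2^{-\ell(\lambda,\mu)-1}\quad\text{if }p,q\ge1. \tag{2.1}$$
Hence (H2) gives $|a_{\lambda\mu}|\lesssim2^{-\sigma|p-q|-\beta\min(p,q)}$ for all types. Since $\sigma\ge d/2+\gamma$ and $\beta\ge d+\gamma$, we obtain
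$$|a_{\lambda\mu}|\lesssim2^{-d(p+q)/2}\,2^{-\gamma\max(p,q)}. \tag{2.2}$$
By (H1), the number of positions of type $(p,q)$ is
$$\lesssim2^{dp}\ \text{ in each column},\qquad\lesssim2^{dq}\ \text{ in each row}. \tag{2.3}$$
By the Schur lemma, a matrix supported on these positions, with entries bounded by $t\,2^{-d(p+q)/2}$, therefore has norm $\lesssim t$.

A matrix has *bandwidth* $n$ if it vanishes at all positions with $\max(p,q)>n$. Let $A_n$ be obtained from $A$ by setting those entries to zero. Summing over types, we find a constant $c_2$ such that
$$\|A\|,\ \|A_n\|\le c_2,\qquad\|A-A_n\|\lesssim(n+1)2^{-\gamma n}. \tag{2.4}$$
Each row and column of $A_n$ has $\lesssim(n+1)2^{dn}$ nonzero entries and can be computed at this cost.

**Lemma 2.1** *A product of $k$ matrices of bandwidth $n$ has bandwidth $k(n+1)$.*

**Proof:** Consider a chain $\lambda_0,\dots,\lambda_k$ whose consecutive pairs have $\max(p,q)\le n$. By symmetry we may assume $j:=|\lambda_0|\ge|\lambda_k|$. Then $|\lambda_i|\ge j-in$ and $\ell(\lambda_i,\lambda_{i+1})\ge j-kn$. Thus
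$$|x_{\lambda_0}-x_{\lambda_k}|\le k2^{-j+kn}\le2^{-j+k(n+1)},$$
and so $\ell(\lambda_0,\lambda_k)\ge j-k(n+1)$. □

### 2.4 N-term approximation

Let $\sigma_n(v)$ be the error of best $n$-term approximation of $v$ in $\ell_2$. The space $\mathcal A^s$ is defined by the finiteness of
$$\|v\|_{\mathcal A^s}:=\sup_{n\ge0}(n+1)^s\sigma_n(v).$$
It coincides with weak $\ell_\tau$, where always $\tau:=(s+1/2)^{-1}$, see [10]. By (2.4) and the count following it, $A$ belongs to the class $\mathcal B_s$ of [5, Definition 3.6] for every $s<s^*$. Matrices in this class are bounded on $\mathcal A^s$ by [5, Proposition 3.8]. Thus
$$\|f\|_{\mathcal A^s}\lesssim\|u\|_{\mathcal A^s},\qquad0<s<s^*. \tag{2.5}$$

## 3 Mean Square Estimates for Quasi-Sparse Matrices

Fix a type $(p,q)$ and write $\lambda\bowtie\mu$ if $(\lambda,\mu)$ has this type. For a matrix $T$, define
$$\omega_\lambda:=\sum_{\mu':\,\lambda\bowtie\mu'}T_{\lambda\mu'}^2,\qquad Z_\mu:=\sum_{\lambda:\,\lambda\bowtie\mu}\omega_\lambda,\qquad[T]_{p,q}:=\sup_\mu Z_\mu^{1/2}. \tag{3.1}$$
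Thus $Z_\mu^{1/2}$ is the Hilbert–Schmidt norm of a piece of $T$ with up to $O(2^{dp})$ rows and $O(2^{dq})$ columns. Our aim is to bound it, for powers of an iteration matrix, independently of $p$ and $q$.

### 3.1 Commutators

For $y\in\mathbb R^D$ and an integer $\ell\ge0$, let $\chi$ be the diagonal matrix with entries
$$\chi_\lambda:=\begin{cases}(1-2^{\ell+2}|x_\lambda-y|)_+,&|\lambda|\ge\ell,\\0,&|\lambda|<\ell.\end{cases}$$
Put $\partial T:=\chi T-T\chi$. Then $\partial$ obeys the Leibniz rule, and $(\partial^iT)_{\lambda\mu}=(\chi_\lambda-\chi_\mu)^iT_{\lambda\mu}$.

We denote by $\|T\|_{S_r}$ the Schatten norm, that is, the $\ell_r$ norm of the singular values. For $r=\infty$ it is the spectral norm. These norms satisfy Hölder's inequality.

**Lemma 3.1** *If the entries of $B$ satisfy (2.2), then, uniformly in $y$ and $\ell$,*
$$\|\partial^iB\|_{S_{2d/i}}\lesssim1,\qquad i=1,\dots,d .$$

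**Proof:** For $m\in\mathbb Z$, let $X$ be the part of $\partial^iB$ on the pairs of type $(p,q)$ with $\ell(\lambda,\mu)=\ell+m$. If $m\ge0$, both levels are at least $\ell$, so that $|\chi_\lambda-\chi_\mu|\le4\cdot2^{-m}$. In all cases $|\chi_\lambda-\chi_\mu|\le1$. Hence the entries of $X$ are $\lesssim t\,2^{-d(p+q)/2}$, where
$$t:=2^{-\gamma\max(p,q)}\min\{1,2^{-im}\},$$
and consequently $\|X\|\lesssim t$.

A nonzero entry of $X$ requires $\chi_\lambda\ne0$ or $\chi_\mu\ne0$. In the first case, $|\lambda|=\ell+m+p\ge\ell$ and $|x_\lambda-y|\le2^{-\ell}$. There are $\lesssim2^{d(m+p)}$ such rows, each with $\lesssim2^{dq}$ entries. The second case is symmetric. So $X$ has $\lesssim2^{d(m+p+q)}$ nonzero entries, and $\|X\|_{S_2}\lesssim t\,2^{dm/2}$. It follows that
$$\|X\|_{S_{2d/i}}\le\|X\|_{S_2}^{i/d}\,\|X\|^{1-i/d}\lesssim t\,2^{im/2}=2^{-\gamma\max(p,q)}\,2^{-i|m|/2}.$$
This is summable over $m$, $p$ and $q$. □

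**Lemma 3.2** *For every bounded matrix $T$ and every type $(p,q)$,*
$$[T]_{p,q}\lesssim\|T\|+\sup_{y,\ell}\|\partial^dT\|_{S_2}.$$

**Proof:** Fix $\mu$ and put $\ell:=|\mu|-q$. If $\ell<0$, then $Z_\mu=0$. Otherwise, $Z_\mu$ is a sum of $T_{\lambda\mu'}^2$ over distinct pairs with
$$|\lambda|=\ell+p,\quad|\mu'|=\ell+q,\quad\ell(\lambda,\mu')=\ell,\quad|x_\lambda-x_\mu|\le2^{-\ell},\quad|x_{\mu'}-x_\mu|\le2^{1-\ell}.$$
If $p=0$, these pairs lie in $O(1)$ rows. If $q=0$, they lie in $O(1)$ columns. In both cases $Z_\mu\lesssim\|T\|^2$.

Let $p,q\ge1$. Cover the ball of radius $2^{-\ell}$ about $x_\mu$ by $O(1)$ balls of radius $2^{-\ell-3}$. Suppose that $x_\lambda$ lies in the ball with center $y$, and form $\chi$ with this $y$ and $\ell$. Then $\chi_\lambda\ge1/2$. By (2.1) we have $|x_{\mu'}-y|>2^{-\ell-2}$, so that $\chi_{\mu'}=0$. Therefore
$$|T_{\lambda\mu'}|\le2^d\,|(\partial^dT)_{\lambda\mu'}|.$$
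Summing over the pairs and over the balls completes the proof. □

### 3.2 Powers of the iteration matrix

**Proposition 3.3** *Let $n$ be such that $\|A-A_n\|\le c_1/2$, and put*
$$R:=I-c_2^{-2}A_nA_n^T,\qquad\rho:=1-\frac{c_1^2}{4c_2^2}\in[3/4,1).$$
*Then $[R^k]_{p,q}\lesssim k^d\rho^k$ for all $k\ge1$, uniformly in $n$, $p$ and $q$.*

**Proof:** The matrix $A_n$ is invertible with $\|A_n^{-1}\|\le2/c_1$. The spectrum of $A_nA_n^T$ thus lies in $[c_1^2/4,c_2^2]$, and $\|R\|\le\rho$.

Lemma 3.1 applies to both $A_n$ and $A_n^T$. By the Leibniz rule and Hölder's inequality, there is a constant $C\ge1$ with
$$\|\partial^iR\|_{S_{2d/i}}\le C,\qquad1\le i\le d.$$
Now $\partial^d(R^k)$ is a sum of $k^d$ products $(\partial^{i_1}R)\cdots(\partial^{i_k}R)$ with $i_1+\dots+i_k=d$. In each product, all but at most $d$ of the factors equal $R$. Since $\sum_j i_j/(2d)=1/2$, Hölder's inequality gives
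$$\|\partial^d(R^k)\|_{S_2}\le k^d(C/\rho)^d\rho^k .$$
The assertion now follows from Lemma 3.2. □

## 4 Sampling the Inverse

### 4.1 Samplers

**Definition 4.1** *A sampler for a matrix $T$ is a family $X=(X_\mu)$ of random vectors, one for each column. Each $X_\mu$ has at most one nonzero entry, and*
$$\mathbb E\,(X_\mu)_\lambda=T_{\lambda\mu},\qquad\nu(X)^2:=\sup_\lambda\sum_\mu\mathbb E\,(X_\mu)_\lambda^2<\infty .$$
*The cost of $X$ is the supremum over $\mu$ of the expected number of operations needed to draw $X_\mu$.*

We regard a vector as a matrix with one column. For example, a vector $z\ne0$ has the *length squared sampler*, which returns $\|z\|^2z_\lambda^{-1}e_\lambda$ with probability $z_\lambda^2/\|z\|^2$. It has $\nu=\|z\|$. If $z$ is finitely supported, the alias method [24] realizes this sampler at cost $O(1)$, after $O(\#\operatorname{supp}z)$ operations of preparation. For $z=f-f_\epsilon$, it is supplied by (N1).

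**Lemma 4.2** *Samplers have the following properties.*

(i) *If $X$ is a sampler for $T$, then $\|T\|\le\|\,|T|\,\|\le\nu(X)$.*

(ii) *Let $X$ and $Y$ be samplers for $T$ and $S$. Draw $Y_\kappa=te_\mu$ and return $tX_\mu$, using an independent draw of $X_\mu$. This is a sampler for $TS$ with $\nu\le\nu(X)\nu(Y)$.*

(iii) *Let $X^i$ be samplers for $T_i$, with $\nu(X^i)\le\nu_i$ and $\bar\nu:=\sum_i\nu_i<\infty$. Choose $i$ with probability $\nu_i/\bar\nu$ and return $(\bar\nu/\nu_i)X^i_\mu$. This is a sampler for $\sum_iT_i$ with $\nu\le\bar\nu$.*

(iv) *If $\xi$ is a sampler for a vector $z$ and $g\in\ell_2$, then $\mathbb E\langle\xi,g\rangle=\langle z,g\rangle$ and $\mathbb E\langle\xi,g\rangle^2\le\nu(\xi)^2\|g\|^2$.*

**Proof:** Put $V_{\lambda\mu}:=\mathbb E(X_\mu)_\lambda^2$ and $P_{\lambda\mu}:=\mathbb P\{(X_\mu)_\lambda\ne0\}$. Then $T_{\lambda\mu}^2\le V_{\lambda\mu}P_{\lambda\mu}$ and $\sum_\lambda P_{\lambda\mu}\le1$. Hence
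$$\sum_{\lambda,\mu}|g_\lambda T_{\lambda\mu}v_\mu|\le\Bigl(\sum_{\lambda,\mu}g_\lambda^2V_{\lambda\mu}\Bigr)^{1/2}\Bigl(\sum_{\lambda,\mu}P_{\lambda\mu}v_\mu^2\Bigr)^{1/2}\le\nu(X)\|g\|\|v\|,$$
which proves (i).

In (ii), the second moments in row $\lambda$ sum to
$$\sum_\mu V_{\lambda\mu}\sum_\kappa\mathbb E(Y_\kappa)_\mu^2\le\nu(X)^2\nu(Y)^2.$$
In (iii), they sum to at most $\sum_i\bar\nu\nu_i=\bar\nu^2$. In both cases the entries are therefore integrable, and their means are found by conditioning on the first draw.

For (iv), note that the sum $\langle\xi,g\rangle$ has at most one nonzero term. Thus $\langle\xi,g\rangle^2=\sum_\lambda g_\lambda^2\xi_\lambda^2$. This gives the bound and justifies taking the mean termwise. □

**Lemma 4.3** (i) *The matrix $A-A_n$ has a sampler with $\nu\le b_n:=C(n+1)2^{-\gamma n}$, and $A_n^T$ has one with $\nu\lesssim1$. Both have cost $O(1)$, uniformly in $n$.*

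(ii) *A matrix $T$ of bandwidth $m$ has a sampler with $\nu\le(m+1)^2\max_{p,q}[T]_{p,q}$, provided this quantity is finite. Its cost is bounded in terms of $m$ and the cost of computing one entry of $T$.*

**Proof:** (i) Consider the part of $A$ of type $(p,q)$. For a column $\mu$, (N2) provides a list of length $L\lesssim2^{dp}$ containing all $\lambda\bowtie\mu$. Choose $\lambda$ uniformly from this list. Return $La_{\lambda\mu}e_\lambda$ if $\lambda\bowtie\mu$, and zero otherwise. (If $|\mu|<q$ or the list is empty, return zero.)

By (2.2), the second moment at a position of type $(p,q)$ is
$$La_{\lambda\mu}^2\lesssim2^{-dq}2^{-2\gamma\max(p,q)}.$$
By (2.3), this sampler has $\nu\lesssim2^{-\gamma\max(p,q)}$. We combine the types by Lemma 4.2 (iii), noting that
$$\sum_{m>n}(2m+1)2^{-\gamma m}\lesssim(n+1)2^{-\gamma n}.$$
The value $\max(p,q)=n+i$ is selected with probability $\lesssim i2^{-\gamma i}$, so the selection takes $O(1)$ expected operations. The same construction applies to $A_n^T$.

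(ii) Fix a type and use the notation (3.1). If $Z_\mu=0$, return zero. Otherwise choose $\lambda\bowtie\mu$ with probability $\omega_\lambda/Z_\mu$, and return $T_{\lambda\mu}Z_\mu\omega_\lambda^{-1}e_\lambda$. Rows with $\omega_\lambda=0$ have no nonzero entries of this type, so the mean is the part of $T$ of type $(p,q)$. In any other row, the second moments sum to
$$\sum_{\mu:\,\lambda\bowtie\mu}T_{\lambda\mu}^2\,\frac{Z_\mu}{\omega_\lambda}\le[T]_{p,q}^2 .$$
Now combine the $(m+1)^2$ types with equal probabilities. By (2.3), the number of entries of $T$ involved in one draw is bounded in terms of $m$. □

### 4.2 A lemma of Wiener type

**Theorem 4.4** *Assume (H1)–(H3). For each $\theta\in(0,1/2]$, there is a bounded matrix $G$ of finite bandwidth with*
$$\|\,|I-AG|\,\|\le\theta .$$
*Moreover, $A^{-1}$ has a sampler with $\nu\lesssim1$, and in particular*
$$\|\,|A^{-1}|\,\|\lesssim1 .$$
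*If (N2) holds, this sampler has cost $O(1)$, and each column of $G$ can be computed at bounded cost. The bounds for $G$ depend on $\theta$.*

**Proof:** With $n$ and $R$ as in Proposition 3.3, put
$$G:=c_2^{-2}A_n^T\sum_{i=0}^{k-1}R^i .$$
Then $A_nG=I-R^k$, and hence
$$E:=I-AG=R^k-(A-A_n)G .$$
By Lemma 2.1, $R^i$ has bandwidth $i(2n+3)$. By Proposition 3.3 and Lemma 4.3 (ii), it has a sampler with
$$\nu\lesssim(n+1)^2\,i^{d+2}\rho^i,\qquad i\ge1 .$$
The identity has a sampler with $\nu=1$. These bounds are summable in $i$. Thus $G$ has a sampler with $\nu\lesssim(n+1)^2$, *uniformly in $k$*. By Lemmas 4.2 and 4.3 (i), $E$ has a sampler with
$$\nu\lesssim(n+1)^2k^{d+2}\rho^k+(n+1)^32^{-\gamma n}.$$
We fix first $n$ and then $k$ so large that $\nu\le\theta$. The first assertion follows from Lemma 4.2 (i). Once $n$ and $k$ are fixed, (N2) shows that the columns of $R,\dots,R^k$ and of $G$ can be computed at bounded cost. Hence all these samplers have bounded cost.

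Now take $\theta=1/2$. Since $AG=I-E$, we have
$$A^{-1}=G\sum_{j\ge0}E^j .$$
By Lemma 4.2 (ii), $E^j$ has a sampler with $\nu\le2^{-j}$ and cost $O(j+1)$. In Lemma 4.2 (iii), the index $j$ is chosen with probability $2^{-j-1}$. The series therefore has a sampler with $\nu\le2$ and cost $O(1)$. We compose it with the sampler for $G$.

Without (N2), the same samplers exist, with the exact sets in (H1) serving as lists. Only the statements about cost require (N2). □

If $A$ is symmetric and positive definite, all its sections $A_\Lambda$, $\Lambda\subset\nabla$, satisfy (H1)–(H3) with the same constants. In that case $|A_\Lambda^{-1}|$ is bounded uniformly in $\Lambda$.

## 5 The Adaptive Algorithm

Throughout this section we assume (H1)–(H3), (N1) and (N2).

### 5.1 Residuals

We use the fast multiplication of [5, §3.3], but we keep a sampler for everything that it discards. For $i\geq 0$, let $n(i)$ be the largest integer $n\ge0$ with $(n+1)^32^{dn}\le2^i$.

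**RES** $[v,\epsilon]\to\tilde r$, for finitely supported $v$:

(i) *Write $v=v^0+\dots+v^J$, where $v^j$ contains the nonzero entries whose rank in modulus lies in $[2^j,2^{j+1})$.*

(ii) *Find the smallest $K\ge J$ with $\Delta_K:=\sum_jb_{n(K-j)}\|v^j\|\le\epsilon/2$.*

(iii) *Set $\tilde r:=f_{\epsilon/2}-\sum_jA_{n(K-j)}v^j$.*

For $v=0$ we simply set $\tilde r:=f_{\epsilon/2}$.

**Properties 5.1** *Let $r:=f-Av$. Then $\|r-\tilde r\|\le\epsilon$, and one can prepare a sampler for $r$ of cost $O(1)$ with $\nu\le\|r\|+2\epsilon$. If $f\in\mathcal A^s$ with $0<s<s^*$, then the work, including this preparation, and the support size of $\tilde r$ are*
$$\lesssim1+\#\operatorname{supp}v+\epsilon^{-1/s}\bigl(\|v\|_{\mathcal A^s}+\|f\|_{\mathcal A^s}\bigr)^{1/s}.$$

**Proof:** We have
$$r-\tilde r=(f-f_{\epsilon/2})-\sum_j(A-A_{n(K-j)})v^j .$$
Use the length squared samplers for $f-f_{\epsilon/2}$ and for the $v^j$, together with Lemmas 4.2 and 4.3 (i). This gives a sampler for $r-\tilde r$ with $\nu\le\epsilon/2+\Delta_K\le\epsilon$. Its cost is $O(1)$ if the summand is selected by the alias method. Lemma 4.2 (i) yields $\|r-\tilde r\|\le\epsilon$. Adding the length squared sampler for $\tilde r$ gives the sampler for $r$.

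Step (i) takes linear time, by repeated selection [3] beginning with the last block. Since $n(i)+1\sim i+1$, a column of $A_{n(i)}$ costs $\lesssim2^i(i+1)^{-2}$. So the products in (iii) cost $\lesssim2^K$ in total, and so does the search in (ii).

Fix $s'\in(s,s^*)$. Since $2^{dn(i)}\gtrsim2^i(i+1)^{-3}$, we have $b_{n(i)}\lesssim2^{-s'i}$. Also,
$$\|v^j\|\le\sigma_{2^j-1}(v)\le2^{-js}\|v\|_{\mathcal A^s}.$$
Thus $\Delta_{K'}\lesssim2^{-K's}\|v\|_{\mathcal A^s}$ for all $K'\ge J$. By the minimality of $K$,
$$2^K\lesssim\#\operatorname{supp}v+(\|v\|_{\mathcal A^s}/\epsilon)^{1/s}.$$
Finally, $\#\operatorname{supp}f_{\epsilon/2}\le(2\|f\|_{\mathcal A^s}/\epsilon)^{1/s}$. □

### 5.2 Error reduction

The deterministic part of the method is an iteration with coarsening, as in [5, 6]. Take $G$ from Theorem 4.4 with $\theta=c_1/(20c_2)$, and let $c_3$ be a bound for $\|G\|$. Then
$$\|I-GA\|=\|A^{-1}(I-AG)A\|\le1/20 .$$

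**STEP** $[v,\epsilon]\to v'$:

(i) *Apply* **RES** $[v,\epsilon/(20c_3)]\to\tilde r$ *and set $w:=v+G\tilde r$.*

(ii) *Let $v'$ consist of the fewest largest entries of $w$ such that $\|w-v'\|\le2\epsilon/5$.*

Part (ii) takes linear time, by bisection with medians.

**Properties 5.2** *Let $\|u-v\|\le\epsilon$. Then $\|u-v'\|\le\epsilon/2$. If in addition $U:=\|u\|_{\mathcal A^s}<\infty$, then $\#\operatorname{supp}v'\lesssim(U/\epsilon)^{1/s}$ and $\|v'\|_{\mathcal A^s}\le3U$.*

**Proof:** From
$$u-w=(I-GA)(u-v)+G(r-\tilde r)$$
we get $\|u-w\|\le\epsilon/10$. This gives the first claim.

Let $m$ be minimal with $\sigma_m(u)\le3\epsilon/10$. Then $m^s\le10U/(3\epsilon)$. Restricting $w$ to the positions of the $m$ largest entries of $u$ changes it by at most $2\epsilon/5$. Hence $\#\operatorname{supp}v'\le m$, and $\sigma_n(v')=0$ for $n\ge m$. For $n<m$,
$$(n+1)^s\sigma_n(v')\le U+m^s\epsilon/2\le3U .\qquad\square$$

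Put $\epsilon_j:=2^{-j}\|f\|/c_1$ and $v_0:=0$, and define $v_{j+1}$ by **STEP** $[v_j,\epsilon_j]$. Then $\|u-v_j\|\le\epsilon_j$.

For $j\ge1$, **RES** $[v_j,\epsilon_j]$ provides a sampler for $f-Av_j$ with $\nu\le(c_2+2)\epsilon_j$. For $j=0$, such a sampler is given directly by (N1) with $\epsilon=\|f\|$. We compose it with the sampler for $A^{-1}$. This yields a sampler $\xi_j$ of cost $O(1)$ *for the error itself*:
$$\mathbb E\,\xi_j=u-v_j,\qquad\nu(\xi_j)\le c_4\epsilon_j, \tag{5.1}$$
with a constant $c_4\ge1$.

We call $(v_j,\xi_j)$ *stage* $j$. Stage $0$ costs $O(1)$. Let $W_j$ be the number of operations needed to pass from stage $j$ to stage $j+1$. This passage uses no randomness. If $U=\|u\|_{\mathcal A^s}<\infty$ with $0<s<s^*$, then $\epsilon_j\lesssim U$. Properties 5.1 and 5.2, together with (2.5), then give
$$W_j\lesssim(U/\epsilon_j)^{1/s}. \tag{5.2}$$

### 5.3 The main results

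The algorithm refines for as long as refinement is cheaper than finishing by sampling.

**SOLVE** $[\eta]\to\bar u$:

(i) *Start at stage $j=0$.*

(ii) *Put $M:=\lceil(c_4\epsilon_j/\eta)^2\rceil$. If $M=1$, go to* (iii). *Otherwise, spend at most $M$ operations on the passage to stage $j+1$. If the passage is completed, increase $j$ by one and repeat* (ii). *If not, keep stage $j$ and go to* (iii).

(iii) *Let $\bar u$ be $v_j$ plus the average of $M$ independent draws of $\xi_j$.*

**Theorem 5.3** *Assume (H1)–(H3), (N1) and (N2). For every $\eta>0$, the output of* **SOLVE** *is finitely supported and satisfies*
$$\mathbb E\langle\bar u,g\rangle=\langle u,g\rangle,\qquad\mathbb E\langle\bar u-u,g\rangle^2\le\eta^2\|g\|^2,\qquad g\in\ell_2(\nabla). \tag{5.3}$$
*The expected number of operations and the final value of $M$ are $\lesssim1+(\|f\|/\eta)^2$. If $u\in\mathcal A^s$ for some $0<s<s^*$, they are also $\lesssim N$, where*
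$$N:=1+\bigl(\|u\|_{\mathcal A^s}/\eta\bigr)^\tau,\qquad\tau=(s+1/2)^{-1}. \tag{5.4}$$

**Proof:** The loop terminates, since $\epsilon_j\to0$. The final values of $j$ and $M$ are deterministic. By (5.1) and Lemma 4.2 (iv), $\langle\bar u,g\rangle$ has mean $\langle u,g\rangle$ and variance at most $c_4^2\epsilon_j^2\|g\|^2/M\le\eta^2\|g\|^2$.

Let $M_i$ be the value of $M$ at stage $i$. A passage from stage $i$ is attempted only if $M_i>1$, and then $M_i\le2(c_4\epsilon_i/\eta)^2$. The attempt costs at most $\min\{W_i,M_i\}$. At the final stage, either $M_j=1$ or $M_j=\min\{W_j,M_j\}$. Step (iii) needs $O(M_j)$ expected operations. Hence both $M$ and the expected work are
$$\lesssim1+\sum_{i\ge0}\min\{W_i,\ (\epsilon_i/\eta)^2\}.$$
Using only the second term of each minimum gives the first bound.

If $U=\|u\|_{\mathcal A^s}$ is finite, we also use (5.2). The quantities $(U/\epsilon)^{1/s}$ and $(\epsilon/\eta)^2$ agree at $\epsilon_*:=\eta(U/\eta)^{\tau/2}$, where both equal $(U/\eta)^\tau$. We use the first for $\epsilon_i\ge\epsilon_*$ and the second for $\epsilon_i<\epsilon_*$. The two resulting geometric sums are $\lesssim(U/\eta)^\tau$. □

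By (5.3), $\bar u$ is the exact solution perturbed by centered noise of covariance at most $\eta^2I$. We now remove this noise.

**THRESH** $[\eta,\delta]\to\tilde u$:

(i) *Put $m_i:=\lceil(4c_4\epsilon_i/\eta)^2\rceil$, and let $L$ be the smallest odd integer with $2^L\ge32m_0/\delta$.*

(ii) *Run parts* (i) *and* (ii) *of* **SOLVE** $[\eta/(4\sqrt L)]$, *and let $j$ be the final stage.*

(iii) *Form $L$ independent vectors, each equal to $v_j$ plus the average of $m_j$ independent draws of $\xi_j$. Let $z$ be their coordinatewise median.*

(iv) *Set $\tilde u_\lambda:=z_\lambda$ if $|z_\lambda|>2\eta$, and $\tilde u_\lambda:=0$ otherwise.*

**Theorem 5.4** *Assume (H1)–(H3), (N1) and (N2), and let $\eta>0$ and $0<\delta<1$. With probability at least $1-\delta$, the output of* **THRESH** *satisfies*
$$\{\lambda:|u_\lambda|>3\eta\}\subset\operatorname{supp}\tilde u\subset\{\lambda:|u_\lambda|>\eta\}$$
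*and*
$$|\tilde u_\lambda-u_\lambda|\le\min\{|u_\lambda|,3\eta\}\qquad\text{for all }\lambda\in\nabla. \tag{5.5}$$
*If $u\in\mathcal A^s$ with $0<s<s^*$, and $N$ is given by (5.4), then the expected number of operations is*
$$\lesssim N\bigl(\log(2N/\delta)\bigr)^{\tau/2}+\log(2N/\delta).$$

**Proof:** Let $w$ be one of the $L$ vectors in (iii), and put $\pi_\lambda:=\mathbb P\{|w_\lambda-u_\lambda|>\eta\}$. By (5.1) and Chebyshev's inequality, $\pi_\lambda\le1/16$.

The vector $w$ differs from $v_j$ in at most $m_j$ positions. Moreover, $v_j$ differs from $u$ by more than $\eta$ in at most $\epsilon_j^2/\eta^2\le m_j$ positions. Hence $\sum_\lambda\pi_\lambda\le2m_j$.

If $|z_\lambda-u_\lambda|>\eta$, then more than half of the $L$ vectors have an error greater than $\eta$ at $\lambda$. Therefore
$$\mathbb P\Bigl\{\sup_\lambda|z_\lambda-u_\lambda|>\eta\Bigr\}\le\sum_\lambda2^L\pi_\lambda^{L/2}\le2^L\,16^{1-L/2}\cdot2m_j=32\,m_j2^{-L}\le\delta .$$
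Outside this event, the two inclusions are immediate. A retained coefficient has error at most $\eta<|u_\lambda|$, and a discarded one has error $|u_\lambda|\le3\eta$. This proves (5.5).

Let $U:=\|u\|_{\mathcal A^s}$. By Theorem 5.3, the work in (ii) and the final value of $M$ are $\lesssim1+(U\sqrt L/\eta)^\tau$. Part (iii) makes $Lm_j\le M+L$ draws, and only the corrections to $v_j$ need to be stored. The median can differ from $v_j$ only at positions hit in more than half of the $L$ groups. There are at most $2m_j$ such positions, and each costs $O(L)$. Finally, $\epsilon_0\lesssim U$ implies $L\lesssim\log(2N/\delta)$. □

By (5.5), in *every* norm that is monotone in the moduli of the coefficients, the error of $\tilde u$ is at most that of soft thresholding of $u$ at the level $3\eta$. For the rates in weaker Sobolev norms, the logarithm is not needed.

**Corollary 5.5** *Under the assumptions of Theorem 5.3, let $0<s<s^*$ and $\eta\le U:=\|u\|_{\mathcal A^s}<\infty$. With the final values $j$ and $M$ of* **SOLVE** $[\eta]$, *put $\hat u_\lambda:=\bar u_\lambda$ if $2^{d|\lambda|}\le M$, and $\hat u_\lambda:=(v_j)_\lambda$ otherwise. Then $\hat u$ is computed in $O(N)$ expected operations, and for every $0\le\alpha<d/2$,*
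$$\Bigl(\mathbb E\sum_\lambda2^{-2\alpha|\lambda|}|\hat u_\lambda-u_\lambda|^2\Bigr)^{1/2}\lesssim U\,N^{-s-\alpha/d},$$
*with a constant that also depends on $\alpha$.*

**Proof:** Level $i$ contains $\lesssim2^{di}$ indices. By (5.3), the levels with $2^{di}\le M$ contribute $\lesssim\eta^2M^{1-2\alpha/d}$ to the expected sum. The remaining levels contribute at most
$$M^{-2\alpha/d}\epsilon_j^2\le\eta^2M^{1-2\alpha/d}.$$
Now use $M\lesssim N$ and $\eta\sim UN^{-s-1/2}$. □

Suppose that the energy space is $H^t$ and that the rescaled wavelets are also a Riesz basis in $H^{t-\alpha}$. Then the weighted sum is equivalent to the square of the error in $H^{t-\alpha}$. For second order problems with $d\ge3$, for example, the rate in $L_2$ is $N^{-s-1/d}$. This is the full gain of the Aubin–Nitsche argument, obtained here without its regularity assumption.

## 6 Lower Bounds

We now allow an algorithm to know $A$ and all the moduli $|f_\lambda|$ in advance, and we charge it only for the signs of $f$ that it reads. Each access in (N1) reveals at most one sign. The following bounds therefore apply to the model of §2.2.

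**Theorem 6.1** *Fix $d$, $\sigma>d/2$, $\beta>d$, $s>0$ and $\zeta\in(0,1/2)$. There is a class of symmetric positive definite matrices, satisfying (H1)–(H3) and (N2) with common constants that depend on $\zeta$, for which the following holds. Consider algorithms that perform one of the tasks below for all matrices in the class and all solutions with $\|u\|_{\mathcal A^s}\le1$. For small $\eta$, the worst case expected number of signs read is*

(i) *$\gtrsim\eta^{-\tau}$ for a randomized algorithm which, given $g$ with $\|g\|=1$, estimates $\langle u,g\rangle$ with mean square error at most $\eta^2$;*

(ii) *$\gtrsim\eta^{-1/(s+\zeta)}$ for a deterministic algorithm which computes the coefficient of $u$ on level zero with error at most $\eta$;*

(iii) *$\gtrsim\eta^{-\tau}(\log(1/\eta))^{\tau(1/2-\zeta)}$ for a randomized algorithm which, with probability at least $3/4$, computes all coefficients of $u$ with error at most $\eta$.*

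**Proof:** Let $\nabla$ be the tree of dyadic subcubes of a cube of diameter one in $\mathbb R^d$, with the centers as positions. Choose $K$ cubes on a common level as roots. Below each root take the full subtree of depth $J$, which has $n:=2^{dJ}$ leaves. Define
$$(Sv)_\lambda:=2^{-d/2}v_{\operatorname{parent}(\lambda)}$$
if $\lambda$ is a node of one of these subtrees other than its root, and $(Sv)_\lambda:=0$ otherwise. Then $S^TS$ is a diagonal projection. With $\vartheta:=2^{-d\zeta}$, put
$$A:=(I-\vartheta S)^T(I-\vartheta S). \tag{6.1}$$
The entries of $A$ are bounded by $2$, and those off the diagonal connect only parents and children. The spectrum lies in $[(1-\vartheta)^2,4]$. So the hypotheses hold with $c_1=(1-\vartheta)^2$, uniformly in $K$ and $J$.

For a root $o$ we have $S^Te_o=0$, and hence
$$A^{-1}e_o=(I-\vartheta S)^{-1}e_o .$$
This vector equals $n^{-1/2-\zeta}$ on the leaves below $o$. Let $f_\lambda=h\varepsilon_\lambda$ on the leaves, with signs $\varepsilon_\lambda=\pm1$, and let $f_\lambda=0$ elsewhere. Then
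$$u_o=h\,n^{-1/2-\zeta}\sum_{\lambda\text{ a leaf below }o}\varepsilon_\lambda . \tag{6.2}$$
The solution has at most $2Kn$ nonzero entries, and $\|u\|\le c_1^{-1}h\sqrt{Kn}$. Thus $\|u\|_{\mathcal A^s}\le1$ if we take
$$h:=c\,(Kn)^{-1/\tau},\qquad c:=2^{-s}c_1 .$$
In (i) and (iii) we use the standard averaging argument, choosing the signs independently and uniformly. Conditionally on everything the algorithm has seen, including its own random choices, the unread signs remain independent and uniform.

(i) Take $J=0$, so that $A=I$. Let $g$ equal $K^{-1/2}$ on the roots and vanish elsewhere. Let $K$ be the largest integer with $h>2\eta$, so that $K\sim\eta^{-\tau}$. If at most $K/2$ signs are read on average, the unread signs contribute at least $h^2/2>\eta^2$ to the mean square error.

(ii) Take $K=1$, with the root on level zero. Let $J$ be maximal with
$$hn^{1/2-\zeta}=c\,n^{-s-\zeta}>2\eta,$$
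so that $n\sim\eta^{-1/(s+\zeta)}$. Suppose that the algorithm reads at most $n/2$ signs when all signs are positive. Reversing the unread signs leaves its output unchanged. By (6.2), it changes $u_o$ by more than $2\eta$. So the algorithm fails on one of these two inputs.

(iii) Let $n$ be the largest power of $2^d$ with $2^n\le\eta^{-\tau/2}$. Then let $K$ be maximal with $hn^{1/2-\zeta}>2\eta$. This gives $n\sim\log(1/\eta)$ and $K\sim\eta^{-\tau}n^{-\tau(s+\zeta)}$. Consequently
$$Kn\sim\eta^{-\tau}n^{\tau(1/2-\zeta)},\qquad K2^{-n}\to\infty\quad\text{as }\eta\to0 .$$
Suppose that at most $Kn/8$ signs are read on average. With probability at least $1/2$, at most $Kn/4$ are read. In that case, at least $K/2$ subtrees have at least $n/2$ unread signs each.

In such a subtree, making the unread signs all positive or all negative gives two values of $u_o$ that are more than $2\eta$ apart. So the output fails at this root with conditional probability at least $2^{-n}$. These failures are conditionally independent for different roots. The probability of success is therefore at most
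$$\tfrac12+(1-2^{-n})^{K/2},$$
which is less than $3/4$ for small $\eta$. □

Part (ii) applies to every norm that controls the coefficient on level zero. Hence, for $\alpha>0$, the gain in Corollary 5.5 is also unavailable to deterministic methods under our hypotheses alone.

**Remark 6.2** Two variants of (6.1) show the limits of Theorem 4.4. In both we take $\vartheta=3/4$.

First, $A^{-1}$ need not satisfy any estimate of the form (H2). Let $S$ be the shift along a single infinite branch of the dyadic tree, starting at the cube $o$ of level zero. Along this branch, $(A^{-1})_{\lambda o}=\vartheta^{|\lambda|}$, which decays more slowly than $2^{-d|\lambda|/2}$.

Second, compressibility cannot replace (H1) and (H2). On the index set $\{0,\dots,k\}\times\{0,1\}^k$, let $S$ map layer $i-1$ to layer $i$, for $i=1,\dots,k$, by applying the orthogonal $2\times2$ Hadamard matrix to the $i$-th binary digit. Then $A$ has at most five nonzero entries in each row, and its spectrum lies in $[1/16,4]$. The block of $A^{-1}$ from layer $0$ to layer $k$ has size $2^k\times2^k$, and all its entries have modulus $\vartheta^k2^{-k/2}$. Thus
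$$\|\,|A^{-1}|\,\|\ge(\sqrt2\,\vartheta)^k .$$
For the direct sum over $k$, the matrix $|A^{-1}|$ is unbounded, and by Lemma 4.2 (i) the inverse has no sampler.
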